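# Optimal Rates of Differentially Private Nonconvex-Strongly-Concave Minimax Optimization without Cross-Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private (DP) finite-sum minimax optimization for nonconvex-strongly-concave losses that are smooth in each variable separately. This is the smoothness condition stated by Zhang et al. (2025), but the proof of their rate $\tilde O(d^{1/3}/(n\epsilon)^{2/3})$ also uses a bound on the mixed derivative. We ask what the best rate is without that bound. Let $d_1,d_2$ be the primal and dual dimensions and $d_*=\min\{d_1,d_2\}$. We show that, in the worst case, every DP algorithm leaves a gradient of norm $\Omega(\min\{1,d_*^{1/4}/\sqrt{n\epsilon}\})$. We then achieve $\tilde O(d_*^{1/4}/\sqrt{n\epsilon}+d_1^{1/3}/(n\epsilon)^{2/3})$. The optimal exponent is therefore $1/2$, and the leading term depends on the *smaller* dimension. For $\log(1/\delta)\le d_1\le d_2$, our bounds match up to a universal constant, including their dependence on $\delta$ and the condition number. The main tool is a concentration inequality for one player's best response when the other player is sampled by the exponential mechanism.

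## 1 Introduction

Minimax formulations are used in AUC maximization, robust learning and policy evaluation, often on sensitive data. In the nonconvex-strongly-concave (NC-SC) setting, the goal is to release, under differential privacy (Dwork et al., 2006), a point at which $\Phi(x)=\max_y\hat L(x,y)$ has small gradient.

Zhang et al. (2025) give two rates for this problem, with $d=\max\{d_1,d_2\}$. The rate for DP-SGDA is $\tilde O(d^{1/4}/\sqrt{n\epsilon})$, and the rate for their PrivateDiff Minimax is $\tilde O(d^{1/3}/(n\epsilon)^{2/3})$. Their lower bounds decay as $1/(n\epsilon)$.

Their Assumption 3 asks that $\hat L$ be smooth in $x$ for fixed $y$, and smooth in $y$ for fixed $x$. It does not limit how strongly the two variables interact. Their proofs also use *cross-smoothness*, meaning that $\nabla_x\hat L$ is Lipschitz in $y$ with a comparable constant. It enters, for example, through a lemma of Lin et al. (2020) that assumes joint smoothness. Cross-smoothness does not follow from Assumption 3, which raises a question:

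*Is cross-smoothness only a convenience of the analysis, or does it change what a private algorithm can achieve?*

Without it, the usual arguments fail in two places. First, $\Phi$ has no uniform smoothness constant. Second, one record can move $\nabla\Phi$ by order $1/\sqrt n$ instead of $1/n$. Our contributions are as follows.

1. We give an algorithm with error $O((d_1\log(1/\delta))^{1/4}/\sqrt{n\epsilon})$. It needs no smoothness in $y$, and its error does not depend on $d_2$.

2. We prove a lower bound of the same form, in terms of $d_*$, for all DP algorithms regardless of running time. This determines the optimal rate when $d_1\le d_2$.

3. For $d_2\le d_1$ we give a second algorithm. Its error is, up to logarithms, the lower bound plus the $2/3$ rate of private minimization. Hence the rate $\tilde O(d^{1/3}/(n\epsilon)^{2/3})$ is attainable without cross-smoothness exactly when $n\epsilon=\tilde O(d^2/d_*^{3/2})$.

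## 2 Related Work

**DP Minimax Optimization.** Yang et al. (2022) introduced DP-SGDA. L. Zhang et al. (2022) privatize convex-concave problems through the stability of saddle points (J. Zhang et al., 2021), which we also use. In the NC-SC case, Xu et al. (2026) extend the $2/3$ rate to second-order stationarity under joint smoothness. For bilevel problems, Lowy and Liu (2025) obtain rates free of the inner dimension, including $\tilde O(d_1^{1/4}/\sqrt{n\epsilon})$ and $\tilde O(d_1/(n\epsilon))$. They assume bounded mixed derivatives. Our results show that, for minimax problems without that assumption, the first of these rates is still attainable and the second is not.

**Nonconvex Optimization.** The $2/3$ rate for private minimization is due to Tran and Cutkosky (2022), Arora et al. (2023) and Murata and Suzuki (2023). Lowy et al. (2024) improve it for $d<n\epsilon$ with an exponential-time warm start. Our dyadic gradient estimator follows the tree constructions of Dwork et al. (2010), Tran and Cutkosky, and Arora et al. Our use of the Moreau envelope follows Davis and Drusvyatskiy (2019) and Rafique et al. (2022).

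**The Exponential Mechanism.** Gopi et al. (2022) derive the privacy of strongly log-concave sampling from concentration of Lipschitz functions. Lowy and Liu apply their theorem to value functions. Here the Lipschitz constant of $\Phi_D-\Phi_{D'}$ can be of order $1/\sqrt n$, so that theorem permits an inverse temperature of order $n$. We need order $n^2$. We obtain it by running the concentration argument of Maurey (1991) and Bobkov and Ledoux (2000) on the graph of the best-response map.

## 3 Preliminaries

### 3.1 Differential Privacy

**Definition 1.** Datasets $D,D'\in\mathcal Z^n$ are neighbors if they differ in one record. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A(D)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(D')\in E)+\delta$ for all neighbors and events $E$. It is $\rho$-zCDP if the Rényi divergences satisfy $D_\omega(\mathcal A(D)\|\mathcal A(D'))\le\omega\rho$ for all neighbors and all $\omega>1$.

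**Lemma 1** (Bun and Steinke, 2016). *Adding $\mathcal N(0,\sigma^2I)$ to a query of $\ell_2$-sensitivity $c$ is $c^2/(2\sigma^2)$-zCDP. The zCDP parameters add under adaptive composition. Moreover, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.*

Throughout, $0<\epsilon\le1$, $0<\delta\le1/e$, and
$$\rho=\frac{\epsilon^2}{36\log(1/\delta)},\qquad r_i=\frac{\sqrt{d_i\log(1/\delta)}}{n\epsilon},\qquad r_*=\min\{r_1,r_2\}.$$
By Lemma 1, $4\rho$-zCDP implies $(\epsilon,\delta)$-DP. In theorems, lemmas and proofs, $O$ and $\Omega$ hide only universal constants.

### 3.2 Minimax Optimization

For $x\in\mathbb R^{d_1}$ and $y\in\mathcal Y\subset\mathbb R^{d_2}$, let
$$\hat L(x,y)=\frac1n\sum_{i=1}^nf(x,y;z_i),\qquad \Phi(x)=\max_{y\in\mathcal Y}\hat L(x,y),$$
and let $y^\star(x)$ be the maximizer. The following hold for all $x,y,z$.

**Assumption 1.** $\mathcal Y$ is compact and convex, and $f(x,\cdot;z)$ is $\mu$-strongly concave.

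**Assumption 2.** $f(\cdot,y;z)$ and $f(x,\cdot;z)$ are $G$-Lipschitz.

**Assumption 3.** (a) $f(\cdot,y;z)$ is $l$-smooth. (b) $f(x,\cdot;z)$ is $l$-smooth. We write $\kappa=l/\mu\ge1$.

Our upper bounds do not use 3(b), and our hard instance satisfies it. By passing to the affine hull, we may assume that $\mathcal Y$ has nonempty interior. For utility only, we assume $\Phi(x_0)-\inf\Phi\le\Delta$, and we put $\Gamma=\max\{G,\sqrt{\mu\Delta}\}$.

Zhang et al. (2025) state strong concavity and smoothness for $\hat L$. When required of every dataset, that is equivalent to the form above. They also assume $f\le M$, which we discuss in Remark 4.2.

The next lemma, a form of Landau's inequality, replaces cross-smoothness.

**Lemma 2.** *For $F=f(\cdot,\cdot;z)$ or $F=\hat L$,*
$$\|\nabla_xF(x,y)-\nabla_xF(x',y')\|\le\min\{2G,l\|x-x'\|\}+2\sqrt{lG\|y-y'\|}.$$
*The function $\Phi$ is $G$-Lipschitz and $C^1$, and $\nabla\Phi(x)=\nabla_x\hat L(x,y^\star(x))$.*

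For a center $u\in\mathbb R^{d_1}$, define
$$P_u(x,y)=\hat L(x,y)+2l\|x-u\|^2,\qquad V_u(x)=\max_yP_u(x,y),\qquad \Psi_u(y)=\min_xP_u(x,y).$$
The function $P_u$ is $3l$-strongly convex in $x$ and has a unique saddle point $(\hat x(u),\hat y(u))$. Let $\tilde\Phi(u)=\min_xV_u(x)$ be the Moreau envelope, so that $\inf\Phi\le\tilde\Phi\le\Phi$. Let $g(u)=4l(u-\hat x(u))$.

For neighboring datasets, the difference $H$ of the two empirical risks is $2G/n$-Lipschitz in each variable. By Cauchy–Schwarz,
$$|H(x,y)-H(x',y')|\le s\sqrt{3l\|x-x'\|^2+\mu\|y-y'\|^2},\qquad s^2:=\frac{8G^2}{\mu n^2}.\tag{1}$$
We will often use the identity $d_is^2/\rho=288\,G^2r_i^2/\mu$.

**Lemma 3.** *For all $u,u'$:*

*(a) $\hat x(u)$ has sensitivity at most $s/\sqrt{3l}$;*

*(b) $\|\hat y(u)-\hat y(u')\|\le3\sqrt\kappa\,\|u-u'\|$;*

*(c) $\tilde\Phi(u')\le\tilde\Phi(u)+\langle g(u),u'-u\rangle+2l\|u'-u\|^2$.*

## 4 Matching Upper and Lower Bounds

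### 4.1 An Upper Bound via DP-Prox

Algorithm 1 looks for a center $u$ with small $g(u)$. This does not make $\nabla\Phi(u)$ comparably small, since $\nabla\Phi$ can change sharply between $u$ and $\hat x(u)$. Algorithm 2 converts the center into a point with small gradient.

> **Algorithm 1: DP-Prox**
>
> 1. Set $u_0=x_0$ and $\sigma^2=Ts^2/(6l\rho)$.
> 2. For $t=0,\dots,T-1$, set $u_{t+1}=\hat x(u_t)+\xi_t$ with $\xi_t\sim\mathcal N(0,\sigma^2I)$.
> 3. Draw $\tau$ uniformly from $\{0,\dots,T-1\}$. Return $x^{\rm priv}=\mathrm{Release}(u_\tau)$.

> **Algorithm 2: Release$(u)$**
>
> Return a sample with density proportional to $\exp(-\beta V_u(x))$, where $\beta=\rho/(2s^2)$.

Our algorithms use strongly convex-concave optimization and log-concave sampling. We treat these steps as exact and do not analyze running time.

**Theorem 1.** *Algorithm 1 is $(\epsilon,\delta)$-DP.*

**Theorem 2.** *Under Assumptions 1, 2 and 3(a), with $T=\lceil\sqrt{\mu\Delta}/(Gr_1)\rceil$,*
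$$\mathbb E\|\nabla\Phi(x^{\rm priv})\|=O\big(\sqrt{\kappa G\Gamma r_1}\big).$$

**Technical Overview.** Where $y^\star$ moves quickly, $\nabla\Phi$ can be very sensitive to the data. But $V_u$ is then very convex in the same directions, so the sampler moves little along them. The following lemma shows that the two effects cancel. It assumes no differentiability.

**Lemma 4.** *Let $A\subset\mathbb R^m$ and $B$ be nonempty closed convex sets in Euclidean spaces, where $A$ has nonempty interior. Let $P:A\times B\to\mathbb R$ be continuous, $\lambda_A$-strongly convex in $a$, and $\lambda_B$-strongly concave in $b$. Let $V(a)=\max_bP(a,b)$, with maximizer $b(a)$, and let $\hat a$ minimize $V$. Define*
$$N(a,a')^2=\lambda_A\|a-a'\|^2+\lambda_B\|b(a)-b(a')\|^2.$$
*For $\beta>0$, let $a$ have density $\pi\propto e^{-\beta V}$ on $A$.*

*(a) $\mathbb E\,N(a,\hat a)^2\le3m/\beta$.*

*(b) If $\phi$ is $1$-Lipschitz for $N$, then $\operatorname{Var}\phi\le1/\beta$ and $\mathbb E\,e^{t(\phi-\mathbb E\phi)}\le e^{t^2/\beta}$ for all real $t$.*

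*(c) Let $P'$ satisfy the same hypotheses, with density $\pi'$. If $P'-P$ is $s$-Lipschitz for the norm $(\lambda_A\|a\|^2+\lambda_B\|b\|^2)^{1/2}$, then $D_\omega(\pi\|\pi')\le2\omega\beta s^2$ for all $\omega>1$.*

Part (a) bounds the fluctuation of $y^\star$ in terms of $d_1$, and part (b) bounds it in terms of $d_2$. This is why the smaller dimension appears.

**Lemma 5.** *For fixed $u$, Release$(u)$ is $\rho$-zCDP, and its output $x$ satisfies*
$$\mathbb E\|\nabla\Phi(x)\|\le\|g(u)\|+O\big(G\sqrt\kappa\,r_1+G\sqrt{\kappa r_*}\big).$$

### 4.2 A Lower Bound for Separately Smooth Losses

**Theorem 3.** *Let $\delta\le\min\{n^{-2},10^{-5}\}$ and $\nu=\min\{d_*,\log(1/\delta)\}$. For all $d_1,d_2,G$ and $l\ge\mu$, there is an instance satisfying Assumptions 1–3, with $\Phi(0)-\inf\Phi\le G^2/l$, for which every $(\epsilon,\delta)$-DP algorithm has, on some dataset,*
$$\mathbb E\|\nabla\Phi(x^{\rm priv})\|=\Omega\left(G\min\left\{1,\Big(\frac{\kappa\sqrt{d_*\nu}}{n\epsilon}\Big)^{1/2}\right\}\right).$$

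The instance confines $y$ to a box of radius of order $\theta$. Separate smoothness then allows a mixed derivative of order $\theta^{-1/2}$. An error of order $\theta$ in estimating a mean drives $y^\star$ to the boundary and creates a gradient of order $\sqrt\theta$.

**Corollary 1.** *Suppose also that $G^2/l\le\Delta\le G^2/\mu$ and $\log(1/\delta)\le d_1\le d_2$. Then the optimal worst-case error under Assumptions 1–3 is*
$$\Theta\left(G\min\left\{1,\frac{\sqrt\kappa\,(d_1\log(1/\delta))^{1/4}}{\sqrt{n\epsilon}}\right\}\right).$$

This follows from Theorems 2 and 3 and $\|\nabla\Phi\|\le G$. If $\log(1/\delta)>d_1$, the two bounds differ by a factor $O(\log^{1/4}(1/\delta))$. The next three remarks are proved in Appendix A.5.

**Remark 4.1 (Other domains).** The lower bound is a worst case over $\mathcal Y$, and its box shrinks as $n$ grows. If 3(b) is dropped, a box independent of $n$ suffices. With 3(b) and constant parameters, the bound $\Omega(\min\{1,1/\sqrt{n\epsilon}\})$ holds on a probability simplex of suitable dimension, already for $d_1=1$.

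**Remark 4.2 (Bounded losses).** For any $M\ge G^2/l$, the instance can be flattened so that $f\le M$, at the cost of doubling $l$. The lower bound then holds for every algorithm that ensures $\Phi(x^{\rm priv})<M/2$ with probability at least $23/24$. Since $\Phi(0)\le M/36$, this excludes only algorithms that substantially increase the objective. We make no claim about those.

**Remark 4.3 (DP-SGDA).** Let $G=l=\mu=1$ and $d_1=d_2=d$. An algorithm whose last step adds independent $\mathcal N(0,\sigma^2I)$ noise has worst-case error $\Omega(\min\{1,(\sigma\sqrt d)^{1/3}\})$. For DP-SGDA with constant step sizes and $T=\Theta(1/r_1)$, this is $\Omega(r_1^{1/6})$, whereas Algorithm 1 attains $O(r_1^{1/2})$.

## 5 Improved Rate via Lookahead PrivateDiff

Theorem 2 leaves a gap when $d_2\ll d_1$. This case is common: AUC maximization has $d_2=1$. We now replace $d_1$ by $d_2$ in the leading term.

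**Main Idea:** As in PrivateDiff Minimax, we estimate gradients from their differences. The difficulty is choosing the dual iterate. A point within $\alpha$ of $y^\star(u)$ determines the gradient only to within $\sqrt\alpha$. We instead sample $y$ using $\Psi_u$, which accounts for the primal player's proximal reply. By Lemma 4 with the players exchanged, the sample and the reply are both within order $\alpha$ of the saddle point, at a privacy cost governed by $d_2$.

A second difficulty is that gradient differences scale as the square root of the distance moved. We therefore take them over dyadic intervals, so that every scale costs the same.

**Algorithm Layout:** Let $T=2^J$ with $J\ge1$. For $1\le t<T$, let $m_t$ be the largest power of two dividing $t$, and let $t^-=t-m_t$.

> **Algorithm 3: Lookahead PrivateDiff**
>
> Set $u_0=x_0$. For $t=0,\dots,T-1$:
>
> 1. Sample $y_t\in\mathcal Y$ with density proportional to $\exp\big(\frac{\rho}{2Ts^2}\Psi_{u_t}(y)\big)$. Let $q_t=\nabla_x\hat L(u_t,y_t)$.
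> 2. If $t=0$, set $\sigma_0^2=2G^2/(n^2\rho)$ and $v_0=q_0+\xi_0$. Otherwise set
> $$C_t^2=8lG\big(\|u_t-u_{t^-}\|+\|y_t-y_{t^-}\|\big),\qquad\sigma_t^2=\frac{JTC_t^2}{n^2\rho\,m_t},$$
> and $v_t=v_{t^-}+q_t-q_{t^-}+\xi_t$. In both cases $\xi_t\sim\mathcal N(0,\sigma_t^2I)$.
> 3. Set $u_{t+1}=u_t-\eta\,v_t/\|v_t\|$, with $0/0=0$.
>
> Draw $\tau$ uniformly from $\{0,\dots,T-1\}$. Return $x^{\rm priv}=\mathrm{Release}(u_\tau)$.

**Theorem 4.** *Algorithm 3 is $(\epsilon,\delta)$-DP.*

**Theorem 5.** *Let $d_2\le d_1$ and let Assumptions 1, 2 and 3(a) hold. Put*
$$\alpha_1=\kappa^{1/6}(Gl\Delta)^{1/3}r_1^{2/3},\qquad\alpha=\sqrt{\kappa G\Gamma r_2}+\alpha_1+G\sqrt\kappa\,r_1.$$
*With $\eta=\alpha/l$ and $J=\max\{1,\lceil\log_2(l\Delta/\alpha^2)\rceil\}$,*
$$\mathbb E\|\nabla\Phi(x^{\rm priv})\|=O\Big(\sqrt{\kappa G\Gamma r_2}+J\kappa^{1/6}(Gl\Delta)^{1/3}r_1^{2/3}+G\sqrt\kappa\,r_1\Big).$$

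Comparing the terms in Theorems 2, 3 and 5 gives the following.

**Corollary 2.** *Fix $G,l,\mu$ and $\Delta\ge G^2/l$, and take $\delta$ as in Theorem 3. For all dimensions, error*
$$\tilde O\left(\frac{d_*^{1/4}}{\sqrt{n\epsilon}}+\frac{d_1^{1/3}}{(n\epsilon)^{2/3}}\right)$$
*is attainable. It is optimal up to logarithms when $n\epsilon\ge d_1^2/d_*^{3/2}$. The rate $\tilde O(d^{1/3}/(n\epsilon)^{2/3})$ is attainable if and only if $n\epsilon=\tilde O(d^2/d_*^{3/2})$.*

## 6 Conclusions

Cross-smoothness changes the optimal rate of private NC-SC optimization. Without it, the optimal exponent is $1/2$, and this exponent is attainable however strongly the variables are coupled. The $2/3$ guarantee of Zhang et al. (2025) should therefore be read with cross-smoothness as a hypothesis. Our bounds leave a gap when $d_2<d_1$ and $n\epsilon\ll d_1^2/d_2^{3/2}$, where the term inherited from private minimization dominates.

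## A Proofs of Theorems

### A.1 Auxiliary Lemmas

**Proof of Lemma 2.** The function $q=F(\cdot,y)-F(\cdot,y')$ is $2l$-smooth, and $|q|\le c:=G\|y-y'\|$. For a unit vector $v$ and $t>0$,
$$2c\ge q(x+tv)-q(x-tv)\ge2t\langle\nabla q(x),v\rangle-2lt^2.$$
Thus $\|\nabla q(x)\|\le\inf_{t>0}(c/t+lt)=2\sqrt{lc}$. Changing $x$ costs at most $\min\{2G,l\|x-x'\|\}$. In particular, $\nabla_x\hat L$ is jointly continuous. The maximizer $y^\star(x)$ is unique and hence continuous, so Danskin's theorem gives the remaining claims. ∎

**Proof of Lemma 3.** Let $P,P'$ be two of the regularized objectives, with saddle points $(x,y)$ and $(x',y')$. Put $R^2=3l\|x-x'\|^2+\mu\|y-y'\|^2$. Strong convexity and concavity give
$$P(x',y)-P(x,y')\ge R^2/2,\qquad P'(x,y')-P'(x',y)\ge R^2/2.$$
Adding these, $R^2\le H(x,y')-H(x',y)$ for $H=P'-P$.

For neighboring datasets, (1) gives $R\le s$, which proves (a). For two centers, $H=4l\langle u-u',x\rangle+\text{const}$. Then $R\le4l\|u-u'\|/\sqrt{3l}$, which proves (b). For (c), expand the square in $\tilde\Phi(u')\le\Phi(\hat x(u))+2l\|\hat x(u)-u'\|^2$. ∎

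**Proof of Lemma 4.** Fix $a,a'$ and $t\in[0,1]$. Let $a_t=(1-t)a+ta'$ and $b_t=b(a_t)$. Strong convexity gives
$$V(a_t)\le(1-t)P(a,b_t)+tP(a',b_t)-\tfrac{t(1-t)}2\lambda_A\|a-a'\|^2.$$
Strong concavity gives $P(a,b_t)\le V(a)-\frac{\lambda_B}2\|b_t-b(a)\|^2$, and likewise at $a'$. Also,
$$(1-t)\|b_t-b(a)\|^2+t\|b_t-b(a')\|^2\ge t(1-t)\|b(a)-b(a')\|^2.$$
Therefore
$$V(a_t)\le(1-t)V(a)+tV(a')-\tfrac{t(1-t)}2N(a,a')^2.\tag{2}$$

(a) Normalize $V(\hat a)=0$. Apply (2) with first endpoint $\hat a$, divide by $t$, and let $t\to0$. This gives $N(a,\hat a)^2\le2V(a)$. Since $V((a+\hat a)/2)\le V(a)/2$, a change of variables gives
$$\int_Ae^{-\beta V/2}\le2^m\int_Ae^{-\beta V}.$$
So $\mathbb Ee^{\beta V/2}\le2^m$, and Jensen's inequality yields $\mathbb EN(a,\hat a)^2\le4m\ln2/\beta\le3m/\beta$. The same bounds show that $N$-Lipschitz functions have all exponential moments.

(b) The Prékopa–Leindler inequality states that $\int F_1\int F_2\le(\int F_3)^2$ for nonnegative measurable functions with $\sqrt{F_1(a)F_2(a')}\le F_3(\frac{a+a'}2)$ for all $a,a'$. Take
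$$F_1=e^{-\beta V+t\phi},\qquad F_2=e^{-\beta V-t\phi},\qquad F_3=e^{-\beta V+t^2/(2\beta)},$$
extended by zero outside $A$. The hypothesis follows from (2) at the midpoint and from $|t|N/2-\beta N^2/8\le t^2/(2\beta)$. Hence
$$\mathbb Ee^{t\phi}\,\mathbb Ee^{-t\phi}\le e^{t^2/\beta}.$$
Expanding at $t=0$ bounds the variance. Using $\mathbb Ee^{-t\phi}\ge e^{-t\mathbb E\phi}$ gives the exponential bound.

(c) Let $H=P'-P$ and $\phi(a)=H(a,b(a))$. This function is $s$-Lipschitz for $N$. For any $b$, writing $c=\sqrt{\lambda_B}\|b-b(a)\|$,
$$P'(a,b)\le V(a)-c^2/2+\phi(a)+sc\le V(a)+\phi(a)+s^2/2.$$
Also $P'(a,b(a))=V(a)+\phi(a)$. Thus the difference $W=V'-V$ of the value functions satisfies $\phi\le W\le\phi+s^2/2$. Since $\pi/\pi'=e^{\beta W}\,\mathbb E_\pi e^{-\beta W}$, part (b) gives
$$\begin{aligned}D_\omega(\pi\|\pi')&=\tfrac1{\omega-1}\log\mathbb E_\pi e^{(\omega-1)\beta W}+\log\mathbb E_\pi e^{-\beta W}\\&\le\big[\beta\mathbb E\phi+\tfrac12\beta s^2+(\omega-1)\beta s^2\big]+\big[-\beta\mathbb E\phi+\beta s^2\big]\le2\omega\beta s^2.\qquad∎\end{aligned}$$

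**Proof of Lemma 5.** Apply Lemma 4 to $P_u$ with $a=x$, $b=y$, $\lambda_A=3l$ and $\lambda_B=\mu$. Privacy follows from (1) and part (c). Part (a) gives
$$l\,\mathbb E\|x-\hat x(u)\|\le\sqrt{ld_1/\beta}=24\,G\sqrt\kappa\,r_1.$$
Part (a), together with part (b) applied to each coordinate of $\sqrt\mu\,y^\star$, gives
$$\mathbb E\|y^\star(x)-\mathbb Ey^\star(x)\|^2\le\frac{\min\{3d_1,d_2\}}{\mu\beta}=O(G^2r_*^2/\mu^2).$$

The function $V_u$ is $C^1$, grows quadratically, and has a gradient of linear growth. Hence $\int\nabla e^{-\beta V_u}=0$, that is,
$$\mathbb E\nabla\Phi(x)=4l(u-\mathbb Ex)=g(u)+4l\,\mathbb E[\hat x(u)-x].$$
Let $x'$ be an independent copy of $x$. By Lemma 2 and Jensen's inequality,
$$\mathbb E\|\nabla\Phi(x)-\mathbb E\nabla\Phi(x)\|\le l\,\mathbb E\|x-x'\|+2\sqrt{lG\,\mathbb E\|y^\star(x)-y^\star(x')\|}.$$
The right side is $O(G\sqrt\kappa\,r_1+G\sqrt{\kappa r_*})$. Combining the last two displays proves the lemma. ∎

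### A.2 Proofs of Theorems 1 and 2

By Lemmas 1 and 3(a), each iteration is $\rho/T$-zCDP. Including Release, the total is $2\rho$. This proves Theorem 1.

For Theorem 2 we may assume $r_1\le1$, since $\|\nabla\Phi\|\le G$. We have
$$\tilde\Phi(u_{t+1})\le\Phi(\hat x(u_t))+2l\|\xi_t\|^2=\tilde\Phi(u_t)-\frac{\|g(u_t)\|^2}{8l}+2l\|\xi_t\|^2.$$
Summing over $t$ gives
$$\mathbb E\|g(u_\tau)\|^2\le\frac{8l\Delta}T+16l^2d_1\sigma^2=\frac{8l\Delta}T+768\,T\kappa G^2r_1^2=O(\kappa G\Gamma r_1).$$
Lemma 5 completes the proof. ∎

### A.3 Proof of Theorem 3

We need a known lower bound for mean estimation. We include a proof of the exact form used, following the fingerprinting argument of Bun et al. (2017) and the replication argument of Steinke and Ullman (2016).

**Lemma 6.** *Let $k=d_*$, with $\delta,\nu$ as in Theorem 3. There is a positive integer $n_0\le n$ with $n_0=\Omega(\min\{n,\sqrt{k\nu}/\epsilon\})$ such that the following holds. Every $(\epsilon,\delta)$-DP algorithm $\mathcal A:(\{\pm1\}^k)^{n_0}\to[-1,1]^k$ has $\mathbb E\|\mathcal A(S)-\bar S\|_1\ge k/6$ for some dataset $S$ with mean $\bar S$.*

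*Proof.* Group privacy for $R$ records gives the parameters $(R\epsilon,Re^{R\epsilon}\delta)$.

If $k<400$, take $n_0=\min\{n,\lfloor1/\epsilon\rfloor\}$. Let $e_+$ and $e_-$ be the expected errors, divided by $k$, on the all-ones and all-minus-ones datasets. Applying group privacy to the statistic $\|\mathcal A-\mathbf1\|_1/k\in[0,2]$ gives $2-e_-\le e\cdot e_++2en\delta$. Hence $\max\{e_+,e_-\}>1/2$.

If $k\ge400$, put
$$K=\min\Big\{\frac k{400},\frac{\log(1/\delta)}4\Big\},\quad R=\min\Big\{n,\Big\lfloor\frac K\epsilon\Big\rfloor\Big\},\quad m=\min\Big\{\Big\lfloor\frac nR\Big\rfloor,\Big\lfloor\sqrt{\frac k{400K}}\Big\rfloor\Big\}.$$
All three are at least $1$, and $n_0=Rm$ has the required size. Draw $p$ uniformly from $[-1,1]^k$. Given $p$, draw independent $z_1,\dots,z_m\in\{\pm1\}^k$ with independent coordinates and mean $p$. Form $S$ by repeating each $z_i$ exactly $R$ times. As a function of the $z_i$, the output is $(K,\delta')$-DP with $\delta'=Re^K\delta$.

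Let $Z_i=\langle\mathcal A(S),z_i-p\rangle$. Differentiating the likelihood and integrating by parts gives, for each coordinate $j$,
$$\mathbb E\Big[\mathcal A_j\sum_i(z_{ij}-p_j)\Big]=\mathbb E\big[(1-p_j^2)\,\partial_{p_j}\mathbb E[\mathcal A_j\mid p]\big]=2\,\mathbb E[p_j\mathcal A_j]\ge\tfrac23-2\,\mathbb E|\mathcal A_j-\bar S_j|.$$
If the expected error were always below $k/6$, we would therefore have $\sum_i\mathbb EZ_i\ge k/3$.

On the other hand, compare with the run in which $z_i$ is replaced by a fresh sample. Privacy and Hoeffding's inequality give $\mathbb P(Z_i>t)\le e^{K-t^2/(2k)}+\delta'$. Since $Z_i\le2k$,
$$\mathbb EZ_i\le\int_0^\infty\min\{1,e^{K-t^2/(2k)}\}\,dt+2k\delta'\le3\sqrt{kK}+2k\delta'.$$
As $m\delta'\le ne^K\delta\le\delta^{1/4}$, the sum is at most $3k/20+2k\delta^{1/4}<k/3$. This is a contradiction. ∎

**The instance.** Let $\psi$ be the odd function with $\psi'(t)=\min\{1,(2-|t|)_+\}$, and let $\chi(t)=|t|-|\psi(t)|$. Then $|\psi|\le3/2$, $\chi\ge0$ and $\chi'(t)=\operatorname{sign}(t)(1-\psi'(t))$. Both $\psi'$ and $\chi'$ are $1$-Lipschitz. Set
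$$\theta=\frac12\min\Big\{\frac{n_0}n,\frac1\kappa\Big\},\quad\zeta=\frac{\theta n}{n_0}\le\frac12,\quad\gamma=\frac G{3\sqrt k},\quad h=\frac{\gamma\theta}\mu,\quad w=\sqrt{\frac{2h\gamma}l}.$$
Let $\mathcal Z=\{-1,0,1\}^k$. Let $\mathcal Y$ be the product of $[-h,h]^k$ with the centered ball of radius $h$ in any remaining coordinates. Define
$$f(x,y;z)=\gamma\sum_{j=1}^k\Big[y_j\big(\psi(x_j/w)-\zeta z_j\big)+h\,\chi(x_j/w)\Big]-\frac\mu2\|y\|^2.\tag{3}$$

**The assumptions.** In $y$, the loss is $\mu$-strongly concave and $\mu$-smooth. Its first $k$ partial derivatives have size at most $2\gamma+\mu h\le\frac52\gamma$. The others have total norm at most $\mu h\le G/6$. So it is $G$-Lipschitz in $y$.

In $x$, the loss is a sum of $k$ one-variable functions. Each has smoothness constant at most $2\gamma h/w^2=l$. Each has derivative of size at most $\gamma h/w=\gamma\sqrt{\kappa\theta/2}\le\gamma/2$.

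Taking $y=0$ shows that $\Phi\ge0$. Finally, $\Phi(0)\le k\gamma h/2\le G^2/(36l)$.

**The reduction.** Given $S\in(\{\pm1\}^k)^{n_0}$, append $n-n_0$ zero records. The mean $\bar z$ then satisfies $\zeta\bar z=\theta\bar S$. Write $a_j=\psi(x_j/w)/\theta$, and let clip be the projection onto $[-1,1]$. We have $y_j^\star=h\operatorname{clip}(a_j-\bar S_j)$, so
$$\partial_j\Phi(x)=\frac{\gamma h}w\Big[\operatorname{clip}(a_j-\bar S_j)\,\psi'(x_j/w)+\chi'(x_j/w)\Big].$$
If $|x_j|\le w$, then $\psi'=1$ and $\chi'=0$. If $|x_j|>w$, then $|a_j|\ge2$, so the clipped value and the whole bracket both equal $\operatorname{sign}(x_j)$. In either case,
$$\partial_j\Phi(x)=\gamma\sqrt{\kappa\theta/2}\;\operatorname{clip}(a_j-\bar S_j).\tag{4}$$
Since $|\operatorname{clip}(a_j-\bar S_j)|\ge\frac12|\operatorname{clip}(a_j)-\bar S_j|$, Cauchy–Schwarz gives
$$\|\nabla\Phi(x)\|\ge\frac G{6k}\sqrt{\kappa\theta/2}\;\|\operatorname{clip}(a)-\bar S\|_1.\tag{5}$$
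At $x=x^{\rm priv}$, the vector $\operatorname{clip}(a)$ is an $(\epsilon,\delta)$-DP function of $S$. By Lemma 6, some $S$ has
$$\mathbb E\|\nabla\Phi(x^{\rm priv})\|\ge\frac G{72}\min\{1,\sqrt{\kappa n_0/n}\}.\qquad∎$$

### A.4 Proofs of Theorems 4 and 5

**Privacy.** Treat $y_0,v_0,y_1,v_1,\dots$ as released in this order. Then $u_t$ is determined before $y_t$ is drawn, and $\sigma_t$ is determined before $v_t$ is drawn.

Apply Lemma 4(c) to $-P_{u_t}$ with $a=y$ and $b=x$. Each $y_t$ costs $\rho/T$. The release $v_0$ costs $\rho$.

By Lemma 2, each record's gradient difference between times $t^-$ and $t$ has norm at most $C_t$. Hence $q_t-q_{t^-}$ has sensitivity at most $2C_t/n$, and $v_t$ costs at most $2\rho m_t/(JT)$. These costs sum to $\rho$, because $\sum_{t=1}^{T-1}m_t=JT/2$. Including Release, the total is $4\rho$. This proves Theorem 4.

For Theorem 5 we may assume $r_1\le1$. Write $g_t=g(u_t)$, $\hat x_t=\hat x(u_t)$ and $\hat y_t=\hat y(u_t)$. Let $x_t=\arg\min_xP_{u_t}(x,y_t)$ be the primal reply to $y_t$.

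**The dual sample.** We have $l\Delta/\alpha^2\le T\le2+2l\Delta/\alpha^2$. Therefore
$$T\kappa G^2r_2^2\le2\kappa G^2r_1^2+2(\kappa G\Gamma r_2)^2/\alpha^2\le4\alpha^2.$$
Lemma 4(a), applied to $-P_{u_t}$, now gives
$$\mathbb E\big[3l\|x_t-\hat x_t\|^2+\mu\|y_t-\hat y_t\|^2\big]\le6Td_2s^2/\rho=O(\alpha^2/l).\tag{6}$$
Optimality of $x_t$ gives $\nabla_x\hat L(x_t,y_t)=g_t+4l(\hat x_t-x_t)$. By smoothness in $x$ alone,
$$\|q_t-g_t\|\le l\|u_t-x_t\|+4l\|x_t-\hat x_t\|\le\tfrac14\|g_t\|+5l\|x_t-\hat x_t\|.\tag{7}$$

**The estimator.** Each step has length at most $\eta$, so $\|u_t-u_{t^-}\|\le m_t\eta$. By (6), $\mathbb E\|y_t-\hat y_t\|=O(\sqrt\kappa\,\eta)$ for every $t$. Lemma 3(b) then gives $\mathbb E\|y_t-y_{t^-}\|=O(\sqrt\kappa\,\eta m_t)$, and hence
$$\mathbb EC_t^2=O(G\sqrt\kappa\,\alpha m_t).$$
The error $v_t-q_t$ is the sum of $\xi_i$ along the chain $t,t^-,\dots,0$, which has at most $J$ nonzero indices. Each $\xi_i$ has mean zero given the past, so the cross terms vanish. Thus
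$$\mathbb E\|v_t-q_t\|^2=O\big(G^2r_1^2+J^2\,TG\sqrt\kappa\,\alpha r_1^2\big).$$
If $J=1$, then $TG\sqrt\kappa\,\alpha r_1^2\le2\alpha^2$. If $J\ge2$, then $T\le2l\Delta/\alpha^2$, and the same quantity is at most $2\alpha_1^3/\alpha\le2\alpha_1^2$. In both cases,
$$\mathbb E\|v_t-q_t\|=O(\alpha+J\alpha_1).\tag{8}$$

**Descent.** We have $\langle g_t,v_t/\|v_t\|\rangle\ge\|g_t\|-2\|v_t-g_t\|$. Lemma 3(c) and (7) give
$$\tilde\Phi(u_{t+1})\le\tilde\Phi(u_t)-\frac\eta2\|g_t\|+10l\eta\|x_t-\hat x_t\|+2\eta\|v_t-q_t\|+2l\eta^2.$$
Summing over $t$ and using (6) and (8),
$$\mathbb E\|g(u_\tau)\|\le\frac{2\Delta}{\eta T}+O(\alpha+J\alpha_1)=O(\alpha+J\alpha_1).$$
Lemma 5 adds $O(\alpha)$, which proves Theorem 5. ∎

### A.5 Proofs of Remarks 4.1–4.3

The construction (3) remains valid when $\theta$ is decreased.

**Remark 4.1.** Enlarge the box to $[-\gamma/\mu,\gamma/\mu]^k$, and the ball to radius $G/(2\mu)$. In the sum in (3), replace $y_j$ by $h\operatorname{clip}(y_j/h)$, and subtract $2\gamma\sum_{j\le k}(|y_j|-h)_+$ from the loss. Apart from the quadratic, the slopes in $y_j$ are $2\gamma$, then a number in $[-2\gamma,2\gamma]$, then $-2\gamma$. So strong concavity is preserved, the loss is $2G$-Lipschitz, and $\Phi$ is unchanged.

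For the simplex, take $G=l=\mu=k=1$. Decrease $\theta$ by at most a constant factor so that $d_2=h^{-2}$ is an even integer. Let $v=h(1,\dots,1,-1,\dots,-1)$, with equally many entries of each sign. Replace $y_1$ in the sum in (3) by $\langle v,y\rangle$. On the simplex, $c=\langle v,y\rangle$ ranges over $[-h,h]$. The minimum of $\|y\|^2$ given $c$ is $1/d_2+c^2$, attained at $\mathbf1/d_2+cv$. So $\Phi$ changes only by a constant, and the Lipschitz constant remains $O(1)$.

**Remark 4.2.** Replace the term $Q(x)=\gamma h\sum_j\chi(x_j/w)$ in (3) by $\frac M2\psi(2Q(x)/M)$. Since $\|\nabla Q\|\le G/6$, this adds at most $l/18$ to the smoothness constant. The new loss satisfies $f\le\frac34M+2k\gamma h\le M$. If $\Phi(x)<M/2$, then $Q(x)<M/2$, so $\Phi$ is unchanged near $x$ and (5) holds. The complementary event removes at most $2k/24$ from the expected error $k/6$ in Lemma 6.

**Remark 4.3.** Use (3) with all records zero and $\theta=\frac12\min\{1,(\sigma\sqrt d)^{2/3}\}$. By (4), $|\partial_j\Phi|=\gamma\sqrt{\theta/2}$ unless $x_j$ lies in an interval of length $2\theta w\le\sigma/3$. Each noisy coordinate lands in that interval with probability less than $1/2$. Hence $\mathbb E\|\nabla\Phi\|=\Omega(\sqrt\theta)$. Every DP-SGDA iterate after the initial one ends with such a step, and there $\sigma\sqrt d=\Theta(\sqrt T\,r_1)=\Theta(\sqrt{r_1})$. ∎
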